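\documentclass[10pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\DD{\boldsymbol{\Delta}}
\def\EE{\mathbf{E}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cI{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Exact Stability Rate of Spectral Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levie, Isufi and Kutyniok proved that spectral filters in the Cayley smoothness space are linearly stable under small perturbations of the graph Laplacian. We determine the worst-case error of every continuous filter, for perturbations of every size and rank, in each Schatten $p$-norm with $2\le p<\infty$. For perturbations of rank $k$ and norm $\delta$, it equals $k^{1/p}\omega_p(g,\delta)$ up to constants depending only on $p$. The modulus $\omega_p$ is explicit. It combines a Besov energy of the frequency response $g$ with a $p$-variation over sparse families of intervals, and neither term can be dropped. As a consequence, we characterize the filters whose mean square error is at most proportional to the number of edited edges. We also obtain linear stability on unweighted graphs for a class that contains all Lipschitz filters, and some filters that are not even H\"older continuous.
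\end{abstract}

\section{Introduction}

A graph convolutional network is often trained on some graphs and then applied to others. This makes sense only if its filters respond in a controlled way when the graph changes. Levie, Isufi and Kutyniok \cite{LIK} established such control for filters $g$ in their Cayley smoothness space. If the Laplacian $\DD$ is replaced by $\DD'=\DD+\EE$ with $\norm{\EE}<1$, then $\norm{g(\DD)-g(\DD')}=O(\norm{\EE})$. Later work treated graphs of different sizes \cite{LHBBK}, relative perturbations \cite{GBR}, and edge rewiring \cite{KTD,NHW}. This paper replaces the sufficient condition of \cite{LIK} by a two-sided estimate that holds for each individual filter.

The strongest known bounds come from operator theory. In the operator norm, the linearly stable filters are the operator Lipschitz functions, which include the Besov class $B^1_{\infty,1}$ by a theorem of Peller; see \cite{APsurvey}. In the Schatten norm $\norm{\cdot}_p$ with $1<p<\infty$, all Lipschitz filters are linearly stable, by Potapov and Sukochev \cite{PS}. The work closest to ours is that of Aleksandrov and Peller \cite{AP}. They bound $\norm{g(\DD)-g(\DD')}_p$ when $g$ is H\"older of order greater than $1/p$ or lies in $B^{1/p}_{\infty,1}$. They also show that local membership in $B^{1/p}_{p,p}$ is necessary, already for finite rank perturbations. Further sufficient conditions appear in \cite{Sob,HSZ,MS}. Frank and Pushnitski \cite{FP} proved that $B^{1/p}_{p,p}$ suffices under a Kato smoothness hypothesis, which concerns absolutely continuous spectrum and is unavailable for matrices.

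We close the gap between these necessary and sufficient conditions for $2\le p<\infty$. We find the worst-case error of an arbitrary continuous filter under a rank one perturbation. We then show that a perturbation of rank $k$ is never worse, up to a constant, than $k$ rank one perturbations acting on separate graphs. To our knowledge, neither statement was known for general filters, even in the Frobenius norm. The result concerns Schatten norms. It does not enlarge the class of filters that are linearly stable in the operator norm, and we do not treat $p<2$.

\section{Preliminaries}

\subsection{Spectral graph filters}

As in \cite{LIK}, a \emph{Laplacian} is any self-adjoint matrix $\DD\in\CC^{N\times N}$. The main example is the unnormalized Laplacian $\mathbf D-\mathbf W$ of a graph with nonnegative weights. If $\DD$ has eigenvalues $x_a$ and orthonormal eigenvectors $\phi_a$, the filter with response $g$ is $g(\DD)=\sum_a g(x_a)\phi_a\phi_a^*$.

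We write $\norm{\cdot}$ for the operator norm and $\norm{\cdot}_p$ for the $\ell^p$ norm of the singular values. Thus $\norm{g(\DD)-g(\DD')}_2^2$ is the expected squared output error when the input is white noise. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $p$. For an interval $I$, we denote its length by $|I|$, its endpoints by $I^-<I^+$, and the concentric interval of length $r|I|$ by $rI$.

\subsection{The limitations of Lipschitz-type bounds}

Let $\cC(x)=(x-i)/(x+i)$ and $g=\sum_l c_l\cC^l$, with $\norm{g}_{\cC}=\sum_l l|c_l|<\infty$. The theorem of \cite{LIK} states that, for $\norm{\EE}<1$,
\begin{equation}\label{eq:LIK}
\norm{g(\DD)-g(\DD')}\le \norm{g}_{\cC}\Big((\norm{\DD}+1)\frac{\norm{\EE}}{1-\norm{\EE}}+\norm{\EE}\Big).
\end{equation}
Deleting one edge of an unweighted graph changes $\mathbf D-\mathbf W$ by a matrix of norm $2$, so (\ref{eq:LIK}) does not apply. Such a change of topology is small because it has rank one. The bounds in \cite{APsurvey,PS} do apply, but their constants are at least the largest slope of $g$, which can greatly overstate the error of a selective filter. An exact estimate has to account for both the rank and the norm of $\EE$.

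\section{Main results}

\subsection{The stability modulus of a filter}

Spectral filters commute with relabeling of the vertices, so transferability in the sense of \cite{LIK} reduces to stability. The quantity that governs stability involves families of intervals that may be nested, as long as short intervals stay away from the endpoints of long ones. For a compact interval $I$, define the measure
\[
\mu_I(S)=\int_{S\cap 3I}\frac{dy}{\dist(y,\{I^-,I^+\})}.
\]

\begin{definition}\label{def:sparse}
A finite family of compact intervals is \emph{sparse} if it can be listed as $I_1,\dots,I_n$, with nonincreasing positive lengths, so that $\mu_{I_i}\big(\bigcup_{j>i}3I_j\big)\le1$ for every $i$.
\end{definition}

In a sparse family, $3I_j$ contains no endpoint of $I_i$ when $j>i$. Subfamilies of sparse families are sparse.

\begin{definition}\label{def:mod}
For continuous $g:\RR\to\CC$ and $0<\delta\le\infty$, let
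\[
\cE_p(g,\delta)=\sup\sum_i\iint_{I_i\times I_i}\frac{|g(x)-g(y)|^p}{|x-y|^2}\,dx\,dy,
\qquad
\cV_p(g,\delta)=\sup\sum_i|g(I_i^+)-g(I_i^-)|^p.
\]
Both suprema run over finite families of bounded intervals with $\sum_i|I_i|\le\delta$. The families are disjoint in the first and sparse in the second. The \emph{stability modulus} of $g$ is
\[
\omega_p(g,\delta)=\big(\cE_p(g,\delta)+\cV_p(g,\delta)\big)^{1/p}\in[0,\infty].
\]
\end{definition}

\subsection{Exact stability of spectral filters}

\begin{theorem}\label{thm:main}
Let $2\le p<\infty$. There are $c_p,C_p>0$ such that the following holds for every continuous $g:\RR\to\CC$, every $k\in\NN$ and every $0<\delta\le\infty$.

\emph{(i)} Let $\DD$ and $\DD'=\DD+\EE$ be self-adjoint, with $\rank\EE\le k$. If $\norm{\EE}\le\delta$, or merely $\norm{\EE}_p\le k^{1/p}\delta$, then
\begin{equation}\label{eq:main}
\norm{g(\DD)-g(\DD')}_p\le C_p\,k^{1/p}\,\omega_p(g,\delta).
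\end{equation}

\emph{(ii)} The supremum of $\norm{g(\DD)-g(\DD')}_p$, over self-adjoint pairs of all sizes with $\rank\EE\le k$ and $\norm{\EE}\le\delta$, is at least $c_p\,k^{1/p}\,\omega_p(g,\delta)$.
\end{theorem}

Applying a rank one estimate $k$ times would only give the factor $k$ in (\ref{eq:main}). The theorem has no analogue for $p=\infty$, where it would make every Lipschitz function operator Lipschitz, which is false \cite{APsurvey}.

The first corollary shows that the estimate remains exact for actual changes of topology. For $p=2$, it characterizes the filters whose mean square error is $O(m)$ after $m$ edge edits.

\begin{corollary}\label{cor:edges}
Let $2\le p<\infty$, let $g:[0,\infty)\to\CC$ be continuous, and put $\tilde g(x)=g(x^2)$. Over all pairs of weighted graphs that differ on at most $m$ edges, the unnormalized Laplacians satisfy
\[
\sup\norm{g(\DD)-g(\DD')}_p\asymp m^{1/p}\,\omega_p(\tilde g,\infty).
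\]
The lower bound holds already for disjoint unions of weighted paths.
\end{corollary}

The second corollary is a linear bound, like (\ref{eq:LIK}), that needs no Lipschitz condition.

\begin{corollary}\label{cor:linear}
Let $2\le p<\infty$ and let $g$ be continuous. If $\DD,\DD'$ are the unnormalized Laplacians, or the adjacency matrices, of two unweighted graphs on the same vertices, then
\[
\norm{g(\DD)-g(\DD')}_p\lesssim\omega_p(g,1)\,\norm{\DD-\DD'}_p.
\]
\end{corollary}

\section{Examples}

\noindent\emph{Lipschitz and Cayley filters.} If $g$ is $L$-Lipschitz, then $\omega_p(g,\delta)\le2L\delta$. If $\EE$ has rank one, then $\cC(\DD)-\cC(\DD')$ has rank one and norm at most $2\min(\norm{\EE},1)$. Telescoping the powers of $\cC$ and using Theorem \ref{thm:main}(ii) gives $\omega_p(g,\delta)\lesssim\norm{g}_{\cC}\min(\delta,1)$. So the filters of \cite{LIK} have finite modulus.

\medskip
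\noindent\emph{Monotone filters.} Let $g$ be monotone, and let $I'$ and $I''$ be the left and right thirds of $3I$. The integrand of $\cE_p$ has integral at least $|g(I^+)-g(I^-)|^p/9$ over $I'\times I''$. These squares are disjoint for a sparse family, so $\cV_p(g,\delta)\le9\,\cE_p(g,3\delta)$. For a low-pass filter that falls linearly from $1$ to $0$ over a band of width $h\le\delta$, direct integration now gives $\omega_p(g,\delta)^p\asymp1+\log(\delta/h)$. The Lipschitz bound would give $(\delta/h)^p$.

\medskip
\noindent\emph{Filters that are not H\"older continuous.} Put $G(u)=g(e^u)$. A change of variables gives
\begin{equation}\label{eq:log}
\iint_{(0,\infty)^2}\frac{|g(x)-g(y)|^p}{|x-y|^2}\,dx\,dy=\iint_{\RR^2}\frac{|G(u)-G(v)|^p}{4\sinh^2\frac{u-v}2}\,du\,dv\lesssim\norm{G'}_{L^p}^p.
\end{equation}
Let $s>0$ and $g(x)=(\log\frac1x)^{-s}$ on $(0,1/e]$, extended continuously by constants. Then (\ref{eq:log}) is finite, and pairs on opposite sides of $0$ contribute a quantity comparable to $\int_0^1|g|^p\,dx/x$. Since $g$ is monotone, $\omega_p(g,1)$ is finite exactly when $sp>1$.

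\medskip
\noindent\emph{Both terms of the modulus are needed.} The lacunary series $\sum_{n\ge1}2^{-n/p}\cos(2^nx)$ is H\"older of order $1/p$, so $\cV_p\lesssim\delta$. It is not locally in $B^{1/p}_{p,p}$, so $\cE_p=\infty$. In the other direction, let $u=\log\log(1/|x|)$ for small $x\ne0$. Put $g=u^{-1/p}\sin u$ where $u\ge2\pi$, and $g=0$ elsewhere. Since $g$ is even, (\ref{eq:log}) gives $\cE_p(g,\infty)<\infty$. Any finitely many of the intervals $\{x>0:2\pi j\le u\le2\pi j+\pi/2\}$ form a sparse family, and the increments are $\asymp j^{-1/p}$. Hence $\cV_p(g,\delta)=\infty$ for all $\delta$.

\section{Proof of Theorem \ref{thm:main}}

The upper bound reduces to a sum of terms $|g(x)-g(y)|^p$ over pairs of eigenvalues, weighted by the overlap of the eigenvectors. We follow each eigenvalue through the dyadic intervals that contain it, carrying a monotone weight. Scales at which the weight changes quickly are controlled by $\cE_p$. The remaining runs of scales are sorted, fractionally, into $O(k)$ sparse families.

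For a positive semidefinite matrix $S$, write $S[v]=\ip{Sv}{v}$. Dyadic intervals are half-open. For a dyadic interval $K$, let $K^{(j)}$ be its $j$-th ancestor and $\hat K=K^{(1)}$. Put
\[
K^*=3K^{(3)},\qquad R(K)=K^*\setminus3K,\qquad B(K)=3K^{(2)}\setminus3K^{(1)}.
\]
Then $|K^*|=24|K|$ and $|B(K)|=6|K|$. Every interval $[s,s+|K|)$ that meets $B(K)$ lies in $R(K)$. The \emph{Whitney pair} of two points $x\ne y$ consists of the largest dyadic intervals $J\ni x$ and $J'\ni y$ of equal length that are neither equal nor adjacent. It satisfies $|J|\le|x-y|$ and $J'\subset7J$, and the squares $J\times J'$ tile the complement of the diagonal.

\subsection{Three lemmas}

The first lemma adapts Cuculescu's stopping construction \cite{Cuc}. Part (a) is the known matrix-valued weak type maximal inequality; see \cite{Mei}.

\begin{lemma}\label{lem:stop}
Let $\tau$ be a finitely supported measure on $\RR$ with positive semidefinite $k\times k$ values, and let $\lambda>0$.

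\emph{(a)} There are subspaces $H(y)\subset\CC^k$, $y\in\RR$, of codimension at most $\kappa(y)$, with $\int\kappa\le2\lambda^{-1}\tr\tau(\RR)$, such that $\tau(Q)[h]\le6\lambda|Q|\norm{h}^2$ for all $h\in H(y)$ and all intervals $Q\ni y$.

\emph{(b)} Take finitely many vectors $z_i\in\CC^k$ and dyadic intervals $K_i$, and let $\cI(y)=\{i:y\in B(K_i)\}$. There are subspaces $H(y)\subset\ell^2(\cI(y))$ of codimension at most $\kappa(y)$, with $\int\kappa\le2\lambda^{-1}\sum_i\tau(R(K_i))[z_i]$, such that for all $e\in H(y)$ and all intervals $Q\ni y$,
\[
\tau(Q)\Big[\sum_{|K_i|>3|Q|}e_iz_i\Big]\le6\lambda|Q|\sum_{|K_i|>3|Q|}|e_i|^2.
\]
\end{lemma}

\begin{proof}
We use the two nested grids $\{2^n([0,1)+j+(-1)^ns):n,j\in\ZZ\}$, $s\in\{0,\frac13\}$. If $3|Q|<2^n\le6|Q|$, then $Q$ lies in an interval of length $2^n$ from one of them.

For (b), fix a grid. For $L$ in the grid, let $\cI_L$ consist of the $i$ such that $|K_i|\ge|L|$ and the ancestor of $L$ of length $|K_i|$ meets $B(K_i)$. This set grows as $L$ shrinks, and $L\subset R(K_i)$ for $i\in\cI_L$. On the $\ell^2$ space of all indices, put $q_L(e)=\tau(L)[\sum_{i\in\cI_L}e_iz_i]$. Let $H_L$ be the whole space for large $L$. Going down the grid, diagonalize $q_L$ on $H_{\hat L}$ and write $H_{\hat L}=H_L\oplus Z_L$, where $Z_L$ corresponds to the eigenvalues greater than $\lambda|L|$.

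By induction $Z_L\subset\ell^2(\cI_L)$, because the orthogonal complement of $\ell^2(\cI_L)$ lies in $H_{\hat L}$ and in the kernel of $q_L$. Let $\Pi_L$ project onto $Z_L$, and let $Y_xe=\sum_{i:\,x\in R(K_i)}e_iz_i$. Then
\[
\lambda|L|\dim Z_L\le\sum_{x\in L}\tr\big(\Pi_LY_x^*\tau(\{x\})Y_x\big).
\]
The spaces $Z_L$ with $L\ni x$ are mutually orthogonal. Summing over $L$ therefore gives $\lambda\sum_L|L|\dim Z_L\le\sum_i\tau(R(K_i))[z_i]$.

Let $\kappa=\sum_L(\dim Z_L)1_L$, summed over both grids. Let $H(y)$ consist of the $e\in\ell^2(\cI(y))$ orthogonal to all $Z_L$ with $L\ni y$. For such $e$ and $L$, the restriction of $e$ to $\{i:|K_i|\ge|L|\}$ equals its restriction to $\cI_L$, and so belongs to $H_L$. Choosing $L\supset Q$ as above proves (b).

For (a), repeat the construction on $\CC^k$, with $q_L(h)=\tau(L)[h]$ and $Y_x$ the identity.
\end{proof}

The second lemma is a Hall-type theorem. The same duality underlies the equivalence of Carleson and sparse conditions in \cite{Han}.

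\begin{lemma}\label{lem:hall}
Take finitely many sets $B_j$, each a finite union of dyadic intervals, and numbers $\nu_j,e_j\ge0$. Suppose that $\sum_j\nu_j(|O\cap B_j|-e_j)_+\le\Lambda|O|$ for all measurable $O$. Then there are functions $0\le\theta_j\le1_{B_j}$ with $\int(1_{B_j}-\theta_j)\le e_j$ and $\sum_j\nu_j\theta_j\le\Lambda$.
\end{lemma}

\begin{proof}
Work with step functions on a common finite dyadic partition. For $F\ge0$, the minimum of $\int F\theta_j$ over admissible $\theta_j$ is attained by removing mass where $F$ is largest. It equals $\int_0^\infty(|\{F>s\}\cap B_j|-e_j)_+\,ds$. Hence $\min_\theta\int F\sum_j\nu_j\theta_j\le\Lambda\int F$, and the minimax theorem gives the claim.
\end{proof}

The third lemma produces sparse families.

\begin{lemma}\label{lem:color}
Take a finite list of compact intervals $I$, with weights $\nu_I>0$ and functions $0\le\theta_I\le1$. Suppose that $\int(1-\theta_I)\,d\mu_I\le\frac14$ and $\sum_I\nu_I\theta_I\le\Lambda$. Then there are sets $S_I\subset[0,500\Lambda]$ of measure $\nu_I$ such that $\{I:s\in S_I\}$ is sparse for every $s$.
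\end{lemma}

\begin{proof}
Order the list by nonincreasing length. Say that $I$ \emph{blocks} $J$ if $I$ is not later than $J$ and $\int_{5J}\theta_I\ge|J|/100$. The intervals blocking $J$ have total weight at most $500\Lambda$.

Suppose that $I$ is not later than $J$ and has an endpoint in $4J$. The interval of length $|J|$ centered at this endpoint lies in $5J\cap3I$, and $1-\theta_I$ has integral at most $|J|/8$ over it. So $I$ blocks $J$. In particular $J$ blocks itself. We can therefore choose the sets $S_J$ in order, each disjoint from the sets of the earlier intervals that block $J$.

Fix $s\in S_I$, and let $J$ be later than $I$ with $s\in S_J$. Since $4J$ contains no endpoint of $I$, the distance to these endpoints varies on $3J$ by a factor of at most $7$. Hence $\int_{3J}\theta_I\,d\mu_I$ is at most $\frac7{300}\mu_I(3J)$ if $3J\subset3I$, and at most $\frac7{100}$ if $3J$ contains an endpoint of $3I$. From these intervals $3J$, select a subfamily with the same union that covers no point more than twice. Over this subfamily, the finite number $X=\sum\mu_I(3J)$ satisfies $X\le2\cdot\frac14+4\cdot\frac7{100}+\frac7{300}X$. Thus $X<1$.
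\end{proof}

\subsection{A packing inequality}

Fix a pair as in Theorem \ref{thm:main}(i). Since $\omega_p(g,\delta)$ increases with $\delta$, we may assume that $\delta<\infty$. H\"older's inequality gives $\norm{\EE}_1\le k\delta$ and $\norm{\EE}_2^2\le k\delta^2$. Factor $\EE=G^*G'$, where $G,G':\CC^N\to\CC^k$ and $\norm{G}_2^2=\norm{G'}_2^2=\norm{\EE}_1$. Let $(x_a,\phi_a)$ and $(y_b,\psi_b)$ be orthonormal eigensystems of $\DD$ and $\DD'$. Put $v_a=G\phi_a$ and $m_{ab}=|\ip{\phi_a}{\psi_b}|^2$, so that
\begin{equation}\label{eq:overlap}
|x_a-y_b|^2m_{ab}=|\ip{\phi_a}{\EE\psi_b}|^2=|\ip{v_a}{G'\psi_b}|^2.
\end{equation}
Define the matrix-valued measures $\sigma(X)=G1_X(\DD)G^*$ and $\sigma'(X)=G'1_X(\DD')G'^*$. For dyadic $K$, put
\[
\Sigma_K=\sigma(3K)+\sigma(3K^{(1)})+\sigma(3K^{(2)}),\qquad T_K=\sum_{J\supseteq K}|J|^{-2}\sigma'(J^*),
\]
where $J$ is dyadic. Then $\Sigma_{\hat K}-\Sigma_K=\sigma(R(K))$ and $T_K-T_{\hat K}=|K|^{-2}\sigma'(K^*)$. For $y\in K^*$ we have, in the order of positive matrices,
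\begin{equation}\label{eq:poisson}
\Sigma_{\hat K}\le3\sigma(K^*),\qquad T_K\asymp\int\frac{d\sigma'(s)}{|K|^2+|s-y|^2}.
\end{equation}
With $z=y+i|K|$, this and the resolvent identity give
\begin{equation}\label{eq:A2}
\norm{\Sigma_{\hat K}^{1/2}T_K^{1/2}}\lesssim|K|\,\norm{(\DD-z)^{-1}\EE(\DD'-z)^{-1}}\le2.
\end{equation}

\emph{The weights.} From now on $t$ runs over $1,2,4,\dots$. For $\Sigma,T\ge0$ let
\[
F_t(\Sigma,T)=T(1+t\Sigma T)^{-1}=T^{1/2}(1+tC)^{-1}T^{1/2},\qquad C=T^{1/2}\Sigma T^{1/2}.
\]
This is a parallel sum in the sense of \cite{AD}. Setting gradients to zero shows that
\begin{equation}\label{eq:var}
F_t(\Sigma,T)[v]=\min_u\big(T[v-t\Sigma u]+t\Sigma[u]\big)=\max_z\big(2\operatorname{Re}\ip{Tz}{v}-T[z]-t\Sigma[Tz]\big),
\end{equation}
with extremizers $z=z_t:=(1+t\Sigma T)^{-1}v$ and $u=Tz_t$. Note that $v-t\Sigma Tz_t=z_t$. A \emph{step} is a pair $(a,K)$ with $K$ dyadic and $x_a\in K$. Its weight and its loss are
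\[
W_a(K)=\sum_tt^{1/4}F_t(\Sigma_K,T_K)[v_a],\qquad \ell_a(K)=W_a(K)-W_a(\hat K).
\]
For $(\Sigma,T)$ equal to $(\Sigma_K,T_K)$ or $(\Sigma_{\hat K},T_K)$, we have $\norm{C}\lesssim1$ by (\ref{eq:A2}). Also, the vectors $\xi_a=T^{1/2}v_a$ satisfy $\sum_{x_a\in K}\xi_a\xi_a^*\le C$. Hence the series converges, and for the first of these two choices
\begin{equation}\label{eq:W}
T_K[v_a]\lesssim W_a(K),\qquad \sum_{x_a\in K}W_a(K)\le\sum_tt^{1/4}\tr\big(C(1+tC)^{-1}\big)\lesssim\tr C^{3/4}.
\end{equation}

Now compute $z_t$ for $v=v_a$ and the intermediate pair $(\Sigma_{\hat K},T_K)$. Insert $z_t$ in the maximum in (\ref{eq:var}) for $(\Sigma_K,T_K)$, and insert $T_Kz_t$ in the minimum for $(\Sigma_{\hat K},T_{\hat K})$. This shows that $F_t(\Sigma_{\hat K},T_{\hat K})[v_a]\le F_t(\Sigma_{\hat K},T_K)[v_a]$ and
\begin{equation}\label{eq:loss}
\ell_a(K)\ge\sum_tt^{1/4}\Big(t\,\sigma(R(K))[T_Kz_t]+|K|^{-2}\sigma'(K^*)[z_t]\Big)\ge0.
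\end{equation}

\emph{The local rank.} Let $\varepsilon\in(0,1)$ be an absolute constant, fixed in the next proof. Apply Lemma \ref{lem:stop}(a) to $\sigma+\sigma'$ with $\lambda=\varepsilon t^{-1/2}$. Let $P_t(y)$ project onto the resulting subspace, and let $r_t=\min(k,\kappa)$ bound its codimension. For $y\in K^*$,
\begin{equation}\label{eq:small}
\norm{P_t\Sigma_{\hat K}P_t}\lesssim\varepsilon t^{-1/2}|K|,\qquad\norm{P_tT_KP_t}\lesssim\varepsilon t^{-1/2}|K|^{-1}.
\end{equation}
Thus $\Sigma_K^{1/2}T_K^{1/2}$ is the sum of a matrix of rank at most $r_t(y)$ and one of norm $O(t^{-1/2})$. So all but $r_t(y)$ eigenvalues of $C$ are $O(1/t)$. Put $\rho=\sum_tt^{-3/4}r_t$. From (\ref{eq:W}) and $\int r_t\le4k\delta t^{1/2}/\varepsilon$ we get
\begin{equation}\label{eq:rho}
\sum_{x_a\in K}W_a(K)\lesssim\inf_K\rho,\qquad\rho\lesssim k,\qquad\int\rho\lesssim k\delta/\varepsilon.
\end{equation}

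The central estimate says that steps with small loss cannot overlap much more than $k$ times.

\begin{lemma}\label{lem:key}
There is an absolute constant $C_1$ such that, for every finite set $\mathcal P$ of steps and every measurable $O\subset\RR$,
\[
\sum_{(a,K)\in\mathcal P}W_a(\hat K)\,|O\cap B(K)|\le C_1k\min(|O|,\delta)+C_1\sum_{(a,K)\in\mathcal P}\ell_a(K)|K|.
\]
\end{lemma}

\begin{proof}
Classify the intervals $K=2^n[j,j+1)$ by $n$ modulo $7$ and $j$ modulo $24$. It suffices to treat one class. Then different lengths differ by a factor of at least $2^7$, and distinct intervals of equal length have disjoint sets $B(K)$.

\emph{Test vectors.} Fix $t$. For $i=(a,K)\in\mathcal P$, write $K_i=K$, use the pair $(\Sigma,T)=(\Sigma_{\hat K},T_K)$, and put
\[
n_i=F_t(\Sigma,T)[v_a],\qquad w_i=z_t-z_{2t}=\beta(t\Sigma T)v_a,\qquad\beta(x)=\frac{x}{(1+x)(1+2x)}.
\]
We have $n_i=\ip{(1+tC)^{-1}\xi_a}{\xi_a}$ and $T^{1/2}w_i=\beta(tC)\xi_a$. Also $w_i=t\Sigma T^{1/2}\beta_0(tC)\xi_a$, where $\beta_0(x)=\beta(x)/x$. Each of $\beta^2$, $x\beta^2$ and $x\beta_0^2$ is at most $1/(1+x)$. Hence
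\begin{equation}\label{eq:single}
T[w_i]\le n_i,\qquad\Sigma[Tw_i]\le n_i/t,\qquad|\ip{w_i}{h}|^2\le t\,n_i\,\Sigma[h]\quad(h\in\CC^k).
\end{equation}
From $\sum_{x_a\in K}v_av_a^*\le\Sigma$ we also get
\begin{equation}\label{eq:bessel}
\sum_{K_i=K}w_iw_i^*\le\Sigma^{1/2}\beta(t\Sigma^{1/2}T\Sigma^{1/2})^2\Sigma^{1/2}\le\Sigma,\qquad
\sum_{K_i=K}T^{1/2}w_iw_i^*T^{1/2}\le C\beta(tC)^2\le\frac1t.
\end{equation}
Let $U_i=|K_i|^{1/2}T_{K_i}w_i$ and $V_i=|K_i|^{-1/2}w_i$. Apply Lemma \ref{lem:stop}(b) to $\sigma$ and the $U_i$ with $\lambda=t^{-2}$, and to $\sigma'$ and the $V_i$ with $\lambda=t^{-1}$. Let $H(y)$ be the intersection of the two subspaces, and $\kappa_t$ the sum of the two codimension bounds. Then
\[
\int\kappa_t\le2t\sum_i|K_i|\Big(t\,\sigma(R(K_i))[T_{K_i}w_i]+|K_i|^{-2}\sigma'(K_i^*)[w_i]\Big).
\]
Since $w_i=z_t-z_{2t}$, inequality (\ref{eq:loss}) yields
\begin{equation}\label{eq:kappa}
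\sum_tt^{-3/4}\int\kappa_t\lesssim\sum_{\mathcal P}\ell_a(K)|K|.
\end{equation}

\emph{A Gram matrix.} Fix $y$, and restrict all indices to $\cI(y)$. Let $M_{ij}=\ip{V_j}{U_i}$, and put $f_t=\tr M=\sum_iT_{K_i}[w_i]$ and $s_t=\sum_in_i$. We split $M=M^0+M^1+M^2+M^3$. The matrix $M^0$ contains the entries with $K_i=K_j$, and $M^1$ those with $|K_i|>|K_j|$. For $|K_i|<|K_j|$, expand
\[
M_{ij}=|K_i|^{1/2}\sum_{J\supseteq K_i}|J|^{-2}\ip{\sigma'(J^*)V_j}{w_i}.
\]
Put the terms with $2^7|J|\le|K_j|$ in $M^2$, and the others in $M^3$.

By (\ref{eq:bessel}) and (\ref{eq:single}), row $i$ of $M^0$ has squared norm at most $n_i/t$. So $\norm{M^0}_2^2\le s_t/t$.

For $M^3$, fix $j$ and a shorter interval $K$ among the $K_i$. For $K_i=K$ we have $M^3_{ij}=|K|^{1/2}\ip{T_JV_j}{w_i}$, where $J\supset K$ has length $2^{-6}|K_j|$. Here $T_J\le T_K$, and $T_J\lesssim T_{K_j}$ by (\ref{eq:poisson}). The second inequality in (\ref{eq:bessel}) gives
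\[
\sum_{K_i=K}|M^3_{ij}|^2\le\frac{|K|}{|K_j|}\,\frac{T_J[w_j]}t\lesssim\frac{|K|}{|K_j|}\,\frac{n_j}t.
\]
Summing over $K$ and $j$, we get $\norm{M^3}_2^2\lesssim s_t/t$.

Now let $e\in H(y)$. By (\ref{eq:single}), (\ref{eq:poisson}) and Lemma \ref{lem:stop}(b) with $Q=K_j^*$,
\begin{equation}\label{eq:col}
\Big|\sum_iM^1_{ij}\bar e_i\Big|^2\le\frac{3tn_j}{|K_j|}\,\sigma(K_j^*)\Big[\sum_{|K_i|>|K_j|}e_iU_i\Big]\lesssim\frac{n_j}t\sum_{i\ne j}|e_i|^2.
\end{equation}
By Cauchy--Schwarz and Lemma \ref{lem:stop}(b) with $Q=J^*$,
\begin{equation}\label{eq:row}
\Big|\sum_jM^2_{ij}e_j\Big|^2\le|K_i|\,n_i\sum_{J\supseteq K_i}|J|^{-2}\sigma'(J^*)\Big[\sum_{|K_j|\ge2^7|J|}e_jV_j\Big]\lesssim\frac{n_i}t\sum_{j\ne i}|e_j|^2.
\end{equation}
Let $\Pi$ project onto $H(y)$, and let $X=M^0+\Pi M^1+M^2\Pi+M^3$. The four estimates give $\norm{X}_2^2\lesssim s_t/t$. The off-diagonal entries of $\Pi$ have square sum at most $\norm{1-\Pi}_2^2\le\kappa_t$. Applying (\ref{eq:col}) and (\ref{eq:row}) to the columns of $\Pi$ therefore gives
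\[
|\tr X-f_t|=|\tr(\Pi M^1)+\tr(M^2\Pi)|\lesssim(\kappa_ts_t/t)^{1/2}.
\]

\emph{Comparing trace and rank.} By (\ref{eq:small}) and (\ref{eq:single}),
\[
\norm{P_tU_i}^2\lesssim\varepsilon t^{-1/2}n_i,\qquad\norm{P_tV_i}^2\lesssim\varepsilon t^{1/2}n_i.
\]
So the matrix $X_1=(\ip{P_tV_j}{U_i})$ has trace norm $O(\varepsilon s_t)$. Moreover, $M-X_1$ has rank at most $r_t$, and $X-M$ has rank at most $2\kappa_t$. If $P$ projects onto the range of $X-X_1$, then $\tr X=\tr(PX)+\tr((1-P)X_1)$. It follows that
\begin{equation}\label{eq:ft}
f_t\lesssim\big((r_t+\kappa_t)s_t/t\big)^{1/2}+\varepsilon s_t.
\end{equation}
For $0<x\lesssim1$, both $\sum_tt^{1/4}\beta(tx)^2$ and $\sum_tt^{1/4}(1+tx)^{-1}$ are comparable to $x^{-1/4}$. Since $\xi_a$ lies in the range of $C$, the finite number $S(y)=\sum_tt^{1/4}s_t$ satisfies $S\lesssim\sum_tt^{1/4}f_t$. By (\ref{eq:ft}) and Cauchy--Schwarz,
\[
S\lesssim\Big(\sum_tt^{-3/4}(r_t+\kappa_t)\Big)^{1/2}S^{1/2}+\varepsilon S,
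\]
with a constant independent of $\varepsilon$. Fix $\varepsilon$ small enough to absorb the last term. Then
\[
\sum_{\mathcal P}W_a(\hat K)1_{B(K)}\le S\lesssim\rho+\sum_tt^{-3/4}\kappa_t.
\]
Integrate over $O$ and use (\ref{eq:rho}) and (\ref{eq:kappa}).
\end{proof}

\subsection{The upper bound}

Write $\Omega=\omega_p(g,\delta)^p$, which we may assume is finite, and $\delta_0=\delta/14$. We first treat pairs of nearby frequencies.

\begin{proposition}\label{prop:near}
$\displaystyle\sum_{|x_a-y_b|\le\delta_0}m_{ab}\,|g(x_a)-g(y_b)|^p\lesssim k\Omega$.
\end{proposition}

\begin{proof}
\emph{The energy term.} Let $g_K$ be the mean of $g$ on $K$, and let
\[
\alpha_K=|K|^{-2}\iint_{7K\times7K}|g(x)-g(y)|^p\,dx\,dy.
\]
Then $|g_K-g_{K'}|^p\le\alpha_K$ whenever $K'\subset7K$ and $|K'|\ge|K|$.

Take finitely many dyadic $K$, of length at most $\delta_0$, inside a set $O$. The maximal ones can be split into at most $1+14|O|/\delta$ groups, each of total length at most $\delta/7$. Since $\sum_{K:\,x,y\in7K}|K|^{-2}\lesssim|x-y|^{-2}$, the intervals below one group contribute $O(\cE_p(g,\delta))$ to $\sum\alpha_K$. Hence $\sum\alpha_K\lesssim(1+|O|/\delta)\Omega$. Apply this to $O=\{\rho>s\}$ and integrate over $0<s<\sup\rho$. By (\ref{eq:rho}),
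\begin{equation}\label{eq:energy}
\sum_{|K|\le\delta_0}\ \sum_{x_a\in K}W_a(K)\,\alpha_K\lesssim k\Omega.
\end{equation}

\emph{Reduction to segments.} Let $m_a(K)$ be the sum of $m_{ab}$ over those $b$ with $0<|x_a-y_b|\le\delta_0$ for which the Whitney pair of $(x_a,y_b)$ has first interval $K$. By (\ref{eq:overlap}) and (\ref{eq:W}),
\begin{equation}\label{eq:tail}
\sum_{J\supseteq K}m_a(J)\le T_K[v_a]\lesssim W_a(K)\qquad(x_a\in K).
\end{equation}
On a Whitney square $J\times J'$ we have
\[
|g(x)-g(y)|\le|g(x)-g_J|+\alpha_J^{1/p}+|g(y)-g_{J'}|.
\]
By (\ref{eq:energy}), the continuity of $g$, and the symmetry between $\DD$ and $\DD'$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{a,K}m_a(K)\,|g_K-g_{K_a}|^p\lesssim k\Omega
\end{equation}
uniformly over sufficiently short dyadic intervals $K_a\ni x_a$.

Put $\eta=1/32$ and $q=1+\eta/C_1$. Fix $a$. Since $W_a$ increases as $K$ shrinks, the intervals $K\supseteq K_a$ with $|K|\le\delta_0$ and $q^n\le W_a(K)<q^{n+1}$ form a consecutive block. If the block has more than one member, discard its longest member, and choose $I\subseteq J$ among the others to maximize $|g_I-g_J|$. We call $\gamma=\{K:I\subseteq K\subseteq J\}$, labeled by $a$, a \emph{segment}. Its ends are $I_\gamma=I$ and $J_\gamma=J$, and its weight is $\nu_\gamma=q^n$. By construction,
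\begin{equation}\label{eq:seg}
\nu_\gamma\le W_a(\hat K)\quad(K\in\gamma),\qquad\sum_{K\in\gamma}\ell_a(K)\le\eta\,\nu_\gamma/C_1.
\end{equation}
Let $d_n=|g_I-g_J|+2\max\alpha_K^{1/p}$, where the maximum is over the whole block and missing terms are zero. For $K$ in block $n$, we have $|g_K-g_{K_a}|\le\sum_{r\ge0}d_{n+r}$. Minkowski's inequality gives
\[
\sum_nq^n\Big(\sum_{r\ge0}d_{n+r}\Big)^p\lesssim\sum_nq^nd_n^p.
\]
Let $J_\gamma'$ be the translate $J_\gamma+2|J_\gamma|$. In view of (\ref{eq:energy}) and (\ref{eq:tail}), inequality (\ref{eq:goal}) now follows from
\begin{equation}\label{eq:goal2}
\sum_\gamma\nu_\gamma|g_{I_\gamma}-g_{J'_\gamma}|^p\lesssim k\Omega,
\end{equation}
where the sum runs over the finitely many segments of all $a$.

\emph{Packing of segments.} Let $\epsilon_{\gamma,K}=C_1\ell_a(K)/\nu_\gamma$, so that $\sum_{K\in\gamma}\epsilon_{\gamma,K}\le\eta$ by (\ref{eq:seg}). Each step belongs to at most one segment. Lemma \ref{lem:key}, applied to the steps that give positive terms, yields
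\begin{equation}\label{eq:hall1}
\sum_\gamma\sum_{K\in\gamma}\nu_\gamma\big(|O\cap B(K)|-\epsilon_{\gamma,K}|K|\big)_+\le C_1k\min(|O|,\delta).
\end{equation}
Put $\nu(K)=\sum_{\gamma\ni K}\nu_\gamma$. Taking $O=Q^*$ for dyadic $Q$, and then $O=\RR$, we obtain
\begin{equation}\label{eq:carleson}
\sum_{K\subseteq Q}\nu(K)|K|\lesssim k|Q|,\qquad\sum_K\nu(K)|K|\lesssim k\delta.
\end{equation}
In particular $\nu(K)\lesssim k$.

We will extend both ends of each segment down to points, and need a similar bound for the extensions. For dyadic $L$ and $j\ge0$, put $\epsilon_j=\eta2^{-j/2}$ and
\[
\nu_j(L)=2^{-j}\big(\nu(L^{(j)})+\nu(L^{(j)}-2|L^{(j)}|)\big).
\]
By (\ref{eq:carleson}), $\sum_{L\subseteq Q}\nu_j(L)|L|\lesssim(j+1)2^{-j}k|Q|$. By the scalar weak type maximal inequality, the intervals $L$ with $|O\cap B(L)|>\epsilon_j|L|$ cover a set of measure $\lesssim|O|/\epsilon_j$. Summing over the maximal such intervals gives
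\begin{equation}\label{eq:hall2}
\sum_{j,L}\nu_j(L)\big(|O\cap B(L)|-\epsilon_j|L|\big)_+\lesssim\sum_j(j+1)2^{-j/2}k|O|\lesssim k|O|.
\end{equation}

\emph{From segments to sparse families.} Fix a large $n$. By (\ref{eq:hall1}), (\ref{eq:hall2}) and Lemma \ref{lem:hall}, there are functions $0\le\theta_{\gamma,K}\le1_{B(K)}$, and $0\le\theta_{j,L}\le1_{B(L)}$ for $j\le n$, such that
\[
\int_{B(K)}(1-\theta_{\gamma,K})\le\epsilon_{\gamma,K}|K|,\qquad
\int_{B(L)}(1-\theta_{j,L})\le\epsilon_j|L|,
\]
and
\begin{equation}\label{eq:theta}
\sum_{\gamma,K}\nu_\gamma\theta_{\gamma,K}+\sum_{j,L}\nu_j(L)\theta_{j,L}\lesssim k.
\end{equation}
Divide each of $I_\gamma$ and $J'_\gamma$ into $2^n$ equal parts. For every midpoint $u$ of a part of $I_\gamma$ and every midpoint $u'$ of a part of $J'_\gamma$, give the interval $A=[u,u']$ the weight $\nu_A=4^{-n}\nu_\gamma$. Note that $|J_\gamma|\le|A|\le3|J_\gamma|$.

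Let $L_0$ be the part that contains $u$. The set $3\hat L_0$ and the sets $B(L)$, $L_0\subseteq L\subseteq J_\gamma$, are disjoint and cover $\{y:|y-u|\le|A|\}$. Define $\theta^u$ to be $1$ on $3\hat L_0$, to be $\theta_{\gamma,L}$ on $B(L)$ if $L\in\gamma$, and to be $\theta_{j,L}$ on $B(L)$ if $L^{(j)}=I_\gamma$ with $j\ge1$. Set $\theta^u=0$ elsewhere. Define $\theta^{u'}$ in the same way, using $\theta_{j,L}$ for the intervals $L\ni u'$ with $L^{(j)}=J'_\gamma$, $0\le j\le n$. Let $\theta_A=\max(\theta^u,\theta^{u'})$. Since $\dist(L,B(L))\ge|L|$,
\[
\int(1-\theta_A)\,d\mu_A\le\eta+2\sum_{j\ge0}\epsilon_j\le8\eta=\tfrac14.
\]
The innermost sets $3\hat L_0$ contribute at most $12\cdot2^{-n}\sum_\gamma\nu_\gamma$ to $\sum_A\nu_A\theta_A$. The rest is bounded by (\ref{eq:theta}). Hence $\sum_A\nu_A\theta_A\lesssim k$ for large $n$.

Lemma \ref{lem:color} now gives sparse families $\mathcal F_s$, with $s$ in an interval of length $O(k)$, such that each $A$ belongs to $\mathcal F_s$ for a set of $s$ of measure $\nu_A$. Since $|A|\le\delta/2$, the family $\mathcal F_s$ splits into at most $1+2\delta^{-1}\sum_{A\in\mathcal F_s}|A|$ sparse families of total length at most $\delta$. Integrating in $s$ and using (\ref{eq:carleson}),
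\[
\sum_A\nu_A|g(A^+)-g(A^-)|^p\lesssim\Big(k+\delta^{-1}\sum_A\nu_A|A|\Big)\cV_p(g,\delta)\lesssim k\Omega.
\]
Letting $n\to\infty$ and applying Jensen's inequality gives (\ref{eq:goal2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
We first show that every function $h$ satisfies
\begin{equation}\label{eq:transport}
\norm{h(\DD)-h(\DD')}_p^p\lesssim\sum_{a,b}m_{ab}|h(x_a)-h(y_b)|^p.
\end{equation}
For $p=2$ the two sides are equal. For $p>2$ we use the Marcinkiewicz argument, and may take $h$ real. In the two eigenbases, $D=h(\DD)-h(\DD')$ has entries $d_{ab}\ip{\psi_b}{\phi_a}$, where $d_{ab}=h(x_a)-h(y_b)$. Choose a smooth compactly supported $0\le\chi\le1$ that equals $1$ on $[-1,1]$. Let $D_r$ have entries $d_{ab}\chi(d_{ab}/r)\ip{\psi_b}{\phi_a}$. Fourier inversion of $x\chi(x)$ writes $D_r/r$ as an integral of unitary matrices against a fixed integrable function, so $\norm{D_r}\le cr$. The number of singular values of $D$ greater than $(c+1)r$ is therefore at most
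\[
r^{-2}\norm{D-D_r}_2^2\le r^{-2}\sum_{|d_{ab}|>r}m_{ab}d_{ab}^2.
\]
Integrating against $r^{p-1}dr$ proves (\ref{eq:transport}).

A single interval is a sparse family, so $|g(x)-g(y)|^p\le\Omega$ for $|x-y|\le\delta$. Let $g_0$ be the piecewise linear interpolant of $g$ on $\delta\ZZ$, and let $h=g-g_0$. Then $g_0$ has Lipschitz constant at most $\Omega^{1/p}/\delta$, and $|h|\le\Omega^{1/p}$. The theorem of Potapov and Sukochev \cite{PS} states that $\norm{f(\DD)-f(\DD')}_p\lesssim L\norm{\EE}_p$ for every $L$-Lipschitz $f$ and $1<p<\infty$. Hence $\norm{g_0(\DD)-g_0(\DD')}_p^p\lesssim k\Omega$. Moreover,
\[
|h(x)-h(y)|^p\lesssim1_{\{|x-y|\le\delta_0\}}|g(x)-g(y)|^p+\Omega\,|x-y|^2/\delta^2.
\]
Since $\sum m_{ab}|x_a-y_b|^2=\norm{\EE}_2^2\le k\delta^2$, inequality (\ref{eq:transport}) and Proposition \ref{prop:near} give $\norm{h(\DD)-h(\DD')}_p^p\lesssim k\Omega$.
\end{proof}

\subsection{The lower bound}

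\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
By taking direct sums, it suffices to treat $k=1$.

\emph{The variation.} Take a sparse family of total length at most $\delta$. Its endpoints are distinct, and we list them as $x_1<y_1<\dots<x_n<y_n$. Up to finitely many points, $X=\bigcup_j[x_j,y_j]$ is the set covered by an odd number of the intervals. Write
\[
r(z)=\prod_j\frac{y_j-z}{x_j-z}=1+\sum_j\frac{c_j}{x_j-z}.
\]
By interlacing $c_j>0$, and $\sum c_j=|X|\le\delta$. Let $\DD=\operatorname{diag}(x_j)$, $v=(\sqrt{c_j})_j$ and $\DD'=\DD+vv^*$. The eigenvalues of $\DD'$ are the $y_j$, with eigenvectors $(\DD-y_j)^{-1}v$ of squared norm $r'(y_j)$.

A member $I$ of the family contains an even number of other endpoints. So its own endpoints are some $x=x_a$ and some $y=y_b$. Writing $r(z)=\frac{y-z}{x-z}r_0(z)$, we find
\[
m_{ab}=\frac{c_a}{(x-y)^2r'(y)}=\frac{r_0(x)}{r_0(y)}=\exp\int\zeta(s)\frac{x-y}{(s-x)(s-y)}\,ds.
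\]
Here $\zeta=1_X-1_I$ if $x<y$, and $\zeta=1_X+1_I-1$ if $y<x$. In both cases $|\zeta|\le1$, and on $3I$ the function $\zeta$ vanishes almost everywhere outside the later members of the family. So $3I$ contributes at most $2$ to the absolute value of the integral, and its complement contributes at most $2\log2$. Thus $m_{ab}\ge(2e)^{-2}$.

In the two eigenbases, $g(\DD)-g(\DD')$ therefore has an entry of modulus at least $|g(I^+)-g(I^-)|/(2e)$ for each $I$. These entries lie in distinct rows and distinct columns. Hence
\[
\norm{g(\DD)-g(\DD')}_p^p\ge(2e)^{-p}\sum_I|g(I^+)-g(I^-)|^p.
\]

\emph{The energy.} This part localizes the necessary condition of \cite{AP}, which rests on Peller's description of Schatten class Hankel operators \cite{Pel}. Let $O$ be a union of disjoint intervals $I_i$, with $|O|\le\delta$. On $L^2(O)$, let $A$ be multiplication by $x$, and let $H$ be the self-adjoint contraction with kernel $1/(\pi i(x-y))$. For the unitary $U=\cC(H)$ and any bounded $Y$,
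\[
[Y,U]=2i(H+i)^{-1}[Y,H](H+i)^{-1}.
\]
Put $A'=U^*AU$ and $Z=[g(A),H]$. Since $[A,H]$ has constant kernel, $A'-A$ has rank one and norm at most $2|O|/\pi\le\delta$. Since $\norm{H+i}^2\le2$, we have $\norm{g(A')-g(A)}_p\ge\norm{Z}_p$.

Use the dyadic subdivision of each $I_i$, and the Whitney squares $J\times J'$ that tile $I_i\times I_i$. Interpolating between $p=2$ and $p=\infty$ gives $\sum\norm{1_JZ1_{J'}}^p\le\norm{Z}_p^p$. Testing the kernel of $Z$ against $(x-y)1_{J_1}(x)1_{J'}(y)$ gives $|g_{J_1}-g_{J'}|\lesssim\norm{1_JZ1_{J'}}$ for either half $J_1$ of $J$. With $d_J=|g_{J_1}-g_J|$, it follows that
\[
\sum|g_J-g_{J'}|^p+\sum d_J^p\lesssim\norm{Z}_p^p.
\]
Here $J$ runs over all dyadic subintervals of generation at least two, each of which is the first side of between one and three squares. The Haar expansion of $g-g_J$ and Minkowski's inequality give
\[
\Big(\sum_J\frac1{|J|}\int_J|g-g_J|^p\Big)^{1/p}\le\sum_{l\ge0}2^{-l/p}\Big(\sum_Jd_J^p\Big)^{1/p}.
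\]
Summing over the squares, we obtain
\[
\sum_i\iint_{I_i\times I_i}\frac{|g(x)-g(y)|^p}{|x-y|^2}\,dx\,dy\lesssim\norm{Z}_p^p.
\]

Finally, compress $A$ and $A'$ to increasing finite dimensional subspaces with dense union. The rank and norm of their difference do not increase, and the filters converge strongly. Lower semicontinuity of $\norm{\cdot}_p$ completes the proof.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor:edges}]
Write $\DD=\nabla^*\nabla$, where $\nabla$ is the weighted incidence matrix, with one row for each pair of vertices. Editing $m$ edges changes $\mathcal D=\left(\begin{smallmatrix}0&\nabla^*\\\nabla&0\end{smallmatrix}\right)$ by a matrix of rank at most $2m$. Since $g(\DD)$ is a block of $\tilde g(\mathcal D)$, Theorem \ref{thm:main}(i) gives the upper bound.

For the lower bound, disjoint unions reduce the claim to $m=1$. If $A$ and $A'$ are self-adjoint and differ by rank one, then $A^2$ and $A'^2$ differ by rank at most two. They are therefore joined by at most two rank one changes through positive semidefinite matrices. By Theorem \ref{thm:main}(ii) for $\tilde g$, it suffices to approach $\norm{g(J)-g(J+vv^*)}_p$, for any $J\ge0$, by editing one edge of a path.

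By continuity, take $J$ positive definite. On the cyclic subspace of $v$, the Lanczos basis makes $J$ tridiagonal with negative off-diagonal entries, and $vv^*$ a multiple of $e_1e_1^*$. The vector $h=J^{-1}e_1$ is then positive. With $M=\operatorname{diag}(h_i^2)$, the matrix $L=M^{1/2}(J-h_1^{-1}e_1e_1^*)M^{1/2}$ has zero row sums, so it is the Laplacian of a path. Thus $J$ and $J+vv^*$ have the form $M^{-1/2}(L+ce_1e_1^*)M^{-1/2}$, for two values $c>0$.

After a small perturbation and a common rescaling of $L$, $M$ and $c$, the numbers $M_{ii}$ are integers. Replace vertex $i$ by a string of $M_{ii}$ vertices, joined by edges of weight $w$. Join the first vertex of the resulting path to the first vertex of a mirror copy, by an edge of weight $c/2$. On antisymmetric signals this edge acts as $ce_1e_1^*$. As $w\to\infty$, the antisymmetric eigenvalues that stay bounded, and their spectral projections, converge to those of the compression to signals constant on each string. This compression is $M^{-1/2}(L+ce_1e_1^*)M^{-1/2}$. Multiply the difference of the two filters on the left and right by the respective projections onto the bounded part of the spectrum, and let $w\to\infty$. This gives the claim.
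\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:linear}]
Assume $\EE\ne0$. Since $\EE$ is a symmetric integer matrix, the product of its nonzero eigenvalues is a nonzero integer. The inequality of arithmetic and geometric means gives $1\le\rank\EE\le\norm{\EE}_p^p$. Apply Theorem \ref{thm:main}(i) with $\delta=1$ and $k=\lceil\norm{\EE}_p^p\rceil$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LIK} R.~Levie, E.~Isufi, and G.~Kutyniok, ``On the transferability of spectral graph filters,'' arXiv:1901.10524, 2019.

\bibitem{LHBBK} R.~Levie, W.~Huang, L.~Bucci, M.~Bronstein, and G.~Kutyniok, ``Transferability of spectral graph convolutional neural networks,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.

\bibitem{GBR} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020.

\bibitem{KTD} H.~Kenlay, D.~Thanou, and X.~Dong, ``Interpretable stability bounds for spectral graph filters,'' arXiv:2102.09587, 2021.

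\bibitem{NHW} H.-S.~Nguyen, Y.~He, and H.-T.~Wai, ``On the stability of low pass graph filter with a large number of edge rewires,'' arXiv:2110.07234, 2021.

\bibitem{APsurvey} A.~B. Aleksandrov and V.~V. Peller, ``Operator Lipschitz functions,'' \emph{Russian Math. Surveys}, vol.~71, pp.~605--702, 2016.

\bibitem{PS} D.~Potapov and F.~Sukochev, ``Operator-Lipschitz functions in Schatten--von Neumann classes,'' \emph{Acta Math.}, vol.~207, pp.~375--389, 2011.

\bibitem{AP} A.~B. Aleksandrov and V.~V. Peller, ``Functions of operators under perturbations of class $S_p$,'' \emph{J. Funct. Anal.}, vol.~258, 2010; arXiv:0908.3623.

\bibitem{Sob} A.~V. Sobolev, ``Functions of self-adjoint operators in ideals of compact operators,'' arXiv:1504.07261, 2015.

\bibitem{HSZ} J.~Huang, F.~Sukochev, and D.~Zanin, ``Operator $\theta$-H\"older functions with respect to $\norm{\cdot}_p$, $0<p\le\infty$,'' arXiv:2110.09708, 2021.

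\bibitem{MS} E.~McDonald and F.~Sukochev, ``Lipschitz estimates in quasi-Banach Schatten ideals,'' arXiv:2009.08069, 2020.

\bibitem{FP} R.~L. Frank and A.~Pushnitski, ``Kato smoothness and functions of perturbed self-adjoint operators,'' arXiv:1901.04731, 2019.

\bibitem{Cuc} I.~Cuculescu, ``Martingales on von Neumann algebras,'' \emph{J. Multivariate Anal.}, vol.~1, 1971.

\bibitem{Mei} T.~Mei, ``Operator valued Hardy spaces,'' \emph{Mem. Amer. Math. Soc.}, vol.~188, 2007.

\bibitem{Han} T.~S. H\"anninen, ``Equivalence of sparse and Carleson coefficients for general sets,'' \emph{Ark. Mat.}, vol.~56, 2018.

\bibitem{AD} W.~N. Anderson and R.~J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, 1969.

\bibitem{Pel} V.~V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.

\end{thebibliography}

\end{document}
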